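\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=brown,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{The Price of the Variational Gap: Optimal Fixed-Step Implicit GDA Schemes and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Shi analyze implicit gradient descent-ascent (\texttt{GDA}) with Lyapunov functions built on the variational gap $\ip{F(z_k)}{z_k-z^*}$ in place of the objective gap. We study how small this quantity can be made in the dimension-free worst case, for prescribed step sizes $s_1,\dots,s_N$. For fixed-step schemes, whose coefficients do not depend on the problem, we characterize all last-iterate bounds that are linear in the squared primal and dual initial distances, and we construct schemes attaining them. For convex minimization, and for the last-iterate primal-dual gap of the augmented Lagrangian method (\texttt{ALM}), this gives the bound $(\pi^2/4)R^2/(\sum_k\sqrt{s_k})^2$, where $R$ is the initial distance (of the multiplier, for \texttt{ALM}). As $\max_k\sqrt{s_k}/\sum_k\sqrt{s_k}\to0$, the constant $\pi^2/4$ is sharp among fixed-step schemes, whereas the constant for the objective gap is $1$. In the same limit, no deterministic method, however adaptive, achieves a constant below $4/3$ for the variational gap. Finally, if $\sum_k s_k=\infty$, a fixed-step guarantee that holds at every iteration cannot be asymptotically better than $R^2/(4\sum_{i\le k}s_i)$, even for convex minimization in the plane. For the steps $s_k\propto k^r$ of Liu and Shi, their exponent $r+1$ is therefore optimal for such guarantees, while a prescribed horizon raises it to exactly $r+2$ for minimization and \texttt{ALM}.
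\end{abstract}

\section{Introduction}
\label{sec:intro}

Conservation laws, state equations and consensus conditions all lead to convex programs of the form
\begin{equation}
\label{eq:problem}
\min f(x)\quad\text{s.t.}\quad Ex=h.
\end{equation}
Their primal-dual solutions are the saddle points $z^*=(x^*,y^*)$ of $L(x,y)=f(x)+\ip{y}{Ex-h}$. The augmented Lagrangian method (\texttt{ALM}) takes proximal steps on the dual function, and the proximal \texttt{ALM} takes implicit gradient descent-ascent (\texttt{GDA}) steps on $L$~\citep{rock76}.

For a convex-concave $L$ with operator $F=(\nabla_xL,-\nabla_yL)$, \citet{liu26} recently proposed Nesterov-type implicit \texttt{GDA} schemes with steps $s_k=sk^r/(r+2)$, in the line of work of~\citet{bot25}. Their guiding principle is that the Lyapunov function should contain the \emph{variational gap}
\begin{equation}
\label{eq:V}
V_k=\ip{F(z_k)}{z_k-z^*}\ \ge\ L(x_k,y^*)-L(x^*,y_k)
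\end{equation}
where an analysis of convex minimization would use the objective gap. Their Lyapunov function bounds $V_k$ by $O(k^{-(r+1)})$. With the same steps, the accelerated proximal method of~\citet{guler92} reduces the objective gap of a convex function at the rate $k^{-(r+2)}$. Both the problem class and the potential differ between these two results. We ask how much of the loss is due to the potential alone, and what the best possible bound on $V_N$ is.

\subsection{Fixed-step implicit GDA schemes}

Let $L:\R^n\times\R^m\to\R$ be convex-concave with a saddle point, and let $s_1,\dots,s_N>0$ be given. The $k$th implicit step maps a point $u_k=(u_k^x,u_k^y)$ to the unique pair $(z_k,F_k)$ with
\begin{equation}
\label{eq:step}
z_k+s_kF_k=u_k,\qquad F_k=(p_k,q_k)\in\partial_xL(z_k)\times\partial_y(-L)(z_k).
\end{equation}
For nonsmooth $L$ we read $F(z_k)$ in~\eqref{eq:V} as $F_k$. A \emph{fixed-step scheme} chooses the $u_k$ so that
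\begin{equation}
\label{eq:fixed}
x_k=x_0-\sum_{i\le k}H^x_{ki}p_i,\qquad y_k=y_0-\sum_{i\le k}H^y_{ki}q_i,
\end{equation}
where $H^x,H^y$ are lower triangular matrices with diagonal $(s_k)$ that do not depend on $L$ or $z_0$. The entries below the diagonal are arbitrary. The proximal \texttt{ALM}, Halpern's iteration and the Nesterov-type implicit family of~\citet{liu26}, started from rest, all have this form. Convex minimization is the case $m=0$, $L=f$. We write
\[
T_k=\sum_{i\le k}s_i,\qquad W=\sum_{k\le N}\sqrt{s_k},\qquad \eta=\max_{k\le N}\frac{\sqrt{s_k}}{W},
\]
and $R$ denotes the initial distance to the solution. For $s_k\propto k^r$ with $r\ge0$, we have $T_N\asymp N^{r+1}$, $W^2\asymp N^{r+2}$ and $\eta\to0$.

\subsection{Known rates: from objective gap to gradient norm}

For the objective gap, G\"uler's second method attains $f(x_N)-f(x^*)\le R^2/W^2$ without knowing $N$~\citep{guler92,barre23}, and it is exactly optimal~\citep{jang23}. For functions with $M$-Lipschitz gradient, the exact optimum is asymptotic to $MR^2/N^2$~\citep{kim16,drori17}. For monotone operators and a constant step $s$, Halpern's iteration is exactly optimal for the residual~\citep{lieder21,kim21,park22}, and \citet{thomsen26} bound its primal-dual gap by $R^2/(4sN)$.

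Criteria that involve the final gradient behave differently. The method of~\citet{kim21g} for the gradient norm uses the horizon $N$, and running it after an accelerated method gives $\|\nabla f(x_N)\|=O(MR/N^2)$. The lemniscate acceleration of~\citet{kim26} improves the constant through a two-point recursion similar in shape to~\eqref{eq:adm-a} below. These results suggest the order $N^{-2}$ for $V_N$. We know of no earlier sharp constant or optimal scheme for the variational gap in convex minimization, and of no lower bound for it beyond the one inherited from the objective gap.

Our fixed-step lower bound belongs to performance estimation~\citep{drori14,taylor17}; see~\citet{kriv26} for convex-concave interpolation. \citet{grimmer26} and~\citet{vern26} use dual certificates to prove optimality among fixed-step methods for other criteria. The latter eliminate the method row by row, as we do. \citet{tsai26} prove lower bounds for gradient descent guarantees that hold at every iteration.

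\subsection{Overview of contributions}

\begin{defn}
\label{def:adm}
A pair $A,B>0$ is \emph{admissible} if there are $0=\rho_0\le\rho_1\le\dots\le\rho_N=1$ whose increments $\Delta_k=\rho_k-\rho_{k-1}$ satisfy, for every $k$,
\begin{subequations}
\label{eq:adm}
\begin{align}
\max\{A,B\}\,\Delta_k^2&\le s_k\,\rho_k(1-\rho_{k-1}),\label{eq:adm-a}\\
\sqrt{AB}\,\Delta_k&\le s_k.\label{eq:adm-b}
\end{align}
\end{subequations}
We let $A^\star$ be the largest value of $\max\{A,B\}$ for which~\eqref{eq:adm-a} alone can be met. It exists by compactness.
\end{defn}

\paragraph{The exact last-iterate bounds of fixed-step schemes}
Some fixed-step scheme guarantees
\begin{equation}
\label{eq:guarantee}
V_N\le\frac{\|x_0-x^*\|^2}{4A}+\frac{\|y_0-y^*\|^2}{4B}
\end{equation}
for all $L$, all saddle points and all dimensions if and only if $(A,B)$ is admissible (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Equal weights give $R^2/(4T_N)$. For convex minimization, the optimal fixed-step bound is
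\[
\frac{R^2}{4A^\star}=\Big(\frac{\pi^2}{4}-o(1)\Big)\frac{R^2}{W^2}\qquad(\eta\to0).
\]
The same value is the optimal last-iterate primal-dual gap of \texttt{ALM} with fixed-step multiplier extrapolation (Corollary~\ref{cor:alm}).

\paragraph{The cost of a bound at every iteration}
If $T_k\to\infty$ and a fixed-step scheme guarantees $V_k\le\varepsilon_kR^2$ for all $k$, then $\limsup_kT_k\varepsilon_k\ge1/4$, already for convex minimization in the plane (Theorem~\ref{thm:anytime}). Halpern's iteration attains this value for all convex-concave problems. A horizon-free Lyapunov function containing $V_k$ yields a bound at every iteration, so the potential alone forces the exponent $r+1$. This is a worst-case statement and is compatible with little-$o$ rates on individual problems.

\paragraph{A separation for all deterministic methods}
As $\eta\to0$, every deterministic proximal method with the prescribed steps has worst-case $V_N\ge(4/3-o(1))R^2/W^2$ on convex functions in dimension at least $2N$, even if it uses function values (Theorem~\ref{thm:adaptive}). The variational gap is thus strictly harder than the objective gap. We do not determine the exact constant for adaptive methods.

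\subsection{Preliminaries and organization}

Put $\xi_i=(p_i,y_i)$ and $\zeta_j=(x_j,q_j)$. Convexity and concavity give
\[
L(z_i)+\ip{p_i}{x_j-x_i}\le L(x_j,y_i)\le L(z_j)-\ip{q_j}{y_i-y_j}.
\]
With $\phi_j=L(z_j)+\ip{q_j}{y_j}$ and $\psi_i=\ip{p_i}{x_i}-L(z_i)$, it follows that
\begin{equation}
\label{eq:D}
D_{ij}:=\psi_i+\phi_j-\ip{\xi_i}{\zeta_j}\ge0,\qquad D_{ii}=0.
\end{equation}
This is the Fenchel--Young inequality for the partial conjugate of $L$~\citep{rock70}. We also use the following identity, valid for $0\le a<b$ and checked by expansion:
\begin{equation}
\label{eq:identity}
b\ip{u'}{v'}-a\ip{u}{v}+\frac{ab}{b-a}\ip{u'-u}{v'-v}=\frac{\ip{bu'-au}{bv'-av}}{b-a}.
\end{equation}

Section~\ref{sec:upper} constructs the scheme, and Section~\ref{sec:lower} proves its optimality among fixed-step schemes. Sections~\ref{sec:anytime} and~\ref{sec:adaptive} contain the two further lower bounds. Section~\ref{sec:app} transfers the results to \texttt{ALM} and to explicit gradient methods, and Section~\ref{sec:conclusion} lists open questions. Each theorem is stated at the end of the argument that proves it.

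\section{An implicit GDA scheme with a prescribed horizon}
\label{sec:upper}

In this section, we attain~\eqref{eq:guarantee} for every admissible pair. We first describe the continuous-time model, which serves only as motivation, and then analyze the discrete scheme.

\subsection{Continuous-time dynamics}

For minimization with small steps, use the time $t=\sum_{i\le k}\sqrt{s_i}$. Equality in~\eqref{eq:adm-a} formally becomes $A\dot\rho^2=\rho(1-\rho)$, with $\rho(0)=0$ and $\rho(W)=1$. Its increasing solution is $\rho=\sin^2(\pi t/2W)$, with $A=W^2/\pi^2$. The scheme below formally reduces to
\[
\ddot X+\frac{3\pi}{W\sin(\pi t/W)}\dot X+\frac{\pi^2}{W^2}(X-x_0)+2\nabla f(X)=0.
\]
The friction behaves like Nesterov's $3/t$ at the start and like $3/(W-t)$ at the end.

\subsection{Convergence analysis for the discrete algorithm}

Let $(A,B)$ be admissible. After exchanging the two players if necessary, we may assume $A\ge B$. We may also assume that every $\Delta_k$ is positive. Indeed, a step with $\Delta_k=0$ can be skipped: ignore its answer if no step has been used yet, and otherwise take $u_k=z_j+s_kF_j$, which reproduces the latest used step $j$. Define
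\[
\alpha_k=\frac{\Delta_k}{\rho_k(1-\rho_{k-1})},\qquad
\beta_k=\min\Big\{1,\ \alpha_k\sqrt{A/B}\Big\},\qquad
\theta_k=\frac{\Delta_k}{\rho_k\beta_k},\qquad
\theta_k'=\frac{\Delta_k}{\rho_k\alpha_k}.
\]
Since
\begin{equation}
\label{eq:alpha}
1-\alpha_k=\frac{\rho_{k-1}(1-\rho_k)}{\rho_k(1-\rho_{k-1})},
\end{equation}
we have $0<\alpha_k\le\beta_k\le1$, and $\alpha_k=\beta_k=1$ for $k\in\{1,N\}$. Starting from $(X_0,Y_0)=z_0$ and $P_0=0$, $Q_0=0$, take the implicit step~\eqref{eq:step} at
\begin{subequations}
\label{eq:scheme}
\begin{align}
u_k^x&=X_{k-1}+s_k(1-\theta_k')P_{k-1}+\theta_k\big(x_0-X_{k-1}-2A\rho_{k-1}P_{k-1}\big),\\
u_k^y&=Y_{k-1}+s_k(1-\theta_k)Q_{k-1}+\theta_k'\big(y_0-Y_{k-1}-2B\rho_{k-1}Q_{k-1}\big),
\end{align}
and update the averages $\bar\xi_k=(P_k,Y_k)$ and $\bar\zeta_k=(X_k,Q_k)$ by
\begin{equation}
\bar\xi_k=(1-\alpha_k)\bar\xi_{k-1}+\alpha_k\xi_k,\qquad
\bar\zeta_k=(1-\beta_k)\bar\zeta_{k-1}+\beta_k\zeta_k.
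\end{equation}
\end{subequations}
This is a fixed-step scheme. For the analysis, translate so that $z_0=0$.

For $k\ge1$, let $e_k\ge0$ be the average of $D_{ij}$, with $i$ weighted as in $\bar\xi_k$ and $j$ weighted independently as in $\bar\zeta_k$. Then $e_1=e_N=0$. Put $\omega_k=\rho_k/(1-\rho_k)$, with the convention $\omega_0e_0=\omega_Ne_N=0$. The Lyapunov function is
\begin{equation}
\label{eq:lyap}
\mathcal E(k)=\omega_ke_k+\rho_k\ip{\bar\xi_k}{\bar\zeta_k}+\rho_k^2\big(A\|P_k\|^2+B\|Q_k\|^2\big).
\end{equation}

We begin with its first term. Let $J_k=\ip{\xi_k-\bar\xi_{k-1}}{\zeta_k-\bar\zeta_{k-1}}$. For $k\ge2$, let $e'$ and $e''$ be the averages of $D_{ik}$ and $D_{kj}$ under the weights of $\bar\xi_{k-1}$ and $\bar\zeta_{k-1}$, respectively. By~\eqref{eq:D}, both are nonnegative and $e'+e''=e_{k-1}+J_k$. Using $\alpha_k\le\beta_k$, we obtain
\begin{align*}
e_k&=(1-\alpha_k)(1-\beta_k)e_{k-1}+(1-\alpha_k)\beta_ke'+\alpha_k(1-\beta_k)e''\\
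&\le(1-\alpha_k)\big[(1-\beta_k)e_{k-1}+\beta_k(e'+e'')\big]=(1-\alpha_k)\big[e_{k-1}+\beta_kJ_k\big].
\end{align*}
By~\eqref{eq:alpha}, this gives, for $1<k<N$,
\begin{equation}
\label{eq:e}
\omega_ke_k-\omega_{k-1}e_{k-1}\le\omega_{k-1}\beta_kJ_k=\frac{\rho_k\rho_{k-1}}{\Delta_k}\ip{\bar\xi_k-\bar\xi_{k-1}}{\bar\zeta_k-\bar\zeta_{k-1}}.
\end{equation}
Inequality~\eqref{eq:e} is trivial for $k=1$. It also holds for $k=N\ge2$, because the bracket above is nonnegative.

Write $\widetilde P=\rho_kP_k-\rho_{k-1}P_{k-1}$, and similarly $\widetilde Q,\widetilde X,\widetilde Y$. Combining~\eqref{eq:e} with~\eqref{eq:identity} yields
\begin{align*}
\mathcal E(k)-\mathcal E(k-1)\le{}&\Big\langle\widetilde P,\ \frac{\widetilde X}{\Delta_k}+2A\rho_{k-1}P_{k-1}\Big\rangle+A\|\widetilde P\|^2\\
&+\Big\langle\widetilde Q,\ \frac{\widetilde Y}{\Delta_k}+2B\rho_{k-1}Q_{k-1}\Big\rangle+B\|\widetilde Q\|^2.
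\end{align*}
Here $\widetilde X=\rho_k\beta_k[x_k-(1-\theta_k)X_{k-1}]$ and $\widetilde P=\rho_k\alpha_k[p_k-(1-\theta_k')P_{k-1}]$, with analogous formulas for $\widetilde Y$ and $\widetilde Q$. The equation $z_k+s_kF_k=u_k$ is therefore equivalent to
\[
\frac{\widetilde X}{\Delta_k}+2A\rho_{k-1}P_{k-1}=-\frac{s_k\beta_k}{\Delta_k\alpha_k}\widetilde P,\qquad
\frac{\widetilde Y}{\Delta_k}+2B\rho_{k-1}Q_{k-1}=-\frac{s_k\alpha_k}{\Delta_k\beta_k}\widetilde Q.
\]
Consequently,
\[
\mathcal E(k)-\mathcal E(k-1)\le-\Big(\frac{s_k\beta_k}{\Delta_k\alpha_k}-A\Big)\|\widetilde P\|^2-\Big(\frac{s_k\alpha_k}{\Delta_k\beta_k}-B\Big)\|\widetilde Q\|^2.
\]
The first parenthesis is nonnegative by~\eqref{eq:adm-a} if $\beta_k=1$, and by~\eqref{eq:adm-b} otherwise. The second is nonnegative by~\eqref{eq:adm-b}, since $\alpha_k/\beta_k\ge\sqrt{B/A}$. Hence $\mathcal E(N)\le\mathcal E(0)=0$, that is,
\begin{equation}
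\label{eq:terminal}
\ip{F_N}{z_N-z_0}+A\|p_N\|^2+B\|q_N\|^2\le0.
\end{equation}
Adding $\ip{F_N}{z_0-z^*}$ and applying Young's inequality in each block gives~\eqref{eq:guarantee}. When $m=0$, we may take $A=A^\star$ and $B$ so small that~\eqref{eq:adm-b} holds and every $\beta_k=1$. The argument used only~\eqref{eq:D}, so $f$ may then be extended-valued. We have proved the following.

\begin{theorem}
\label{thm:upper}
For every admissible pair $(A,B)$ and every convex-concave $L$ with a saddle point, the scheme~\eqref{eq:scheme} satisfies~\eqref{eq:terminal} and~\eqref{eq:guarantee}. For every closed proper convex $f$ with a minimizer $x^*$, the scheme with $A=A^\star$ and $\beta_k=1$ satisfies
\[
\ip{p_N}{x_N-x_0}+A^\star\|p_N\|^2\le0\qquad\text{and}\qquad V_N\le\frac{\|x_0-x^*\|^2}{4A^\star}.
\]
\end{theorem}

\subsection{The two extreme admissible pairs}

If $(A,A)$ is admissible, summing~\eqref{eq:adm-b} gives $A\le T_N$. Conversely, $\rho_k=T_k/T_N$ works for $A=B\le T_N$, because $\Delta_k\le\rho_k(1-\rho_{k-1})$.

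To bound $A^\star$ from below, take $\rho_k=\sin^2\big(\frac{\pi}{2W}\sum_{i\le k}\sqrt{s_i}\big)$. Then
\[
\frac{\Delta_k}{\sqrt{\rho_k(1-\rho_{k-1})}}\le\int_{\rho_{k-1}}^{\rho_k}\frac{d\rho}{\sqrt{\rho(1-\rho)}}=\frac{\pi\sqrt{s_k}}{W},
\]
so $A^\star\ge W^2/\pi^2$. A sequence that realizes $A^\star$ therefore has $\Delta_k\le\sqrt{s_k/A^\star}\le\pi\eta$, and
\[
\frac{W}{\sqrt{A^\star}}\ge\sum_k\frac{\Delta_k}{\sqrt{\rho_k(1-\rho_{k-1})}}\ge\int_0^1\frac{d\rho}{\sqrt{(\rho+\pi\eta)(1-\rho+\pi\eta)}}=2\arcsin\frac1{1+2\pi\eta}.
\]

\begin{theorem}
\label{thm:pi}
The pair $(A,A)$ is admissible if and only if $A\le T_N$. Moreover,
\[
\arcsin^2\Big(\frac1{1+2\pi\eta}\Big)\le\frac{W^2}{4A^\star}\le\frac{\pi^2}{4}.
\]
\end{theorem}

\section{A matching lower bound for fixed-step schemes}
\label{sec:lower}

In this section, we show that any fixed-step guarantee produces a sequence $(\rho_k)$ as in Definition~\ref{def:adm}. For minimization we treat the smaller quantity
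\begin{equation}
\label{eq:U}
U_k=f(x^*)-f(x_k)-\ip{p_k}{x^*-x_k}\le V_k,
\end{equation}
which is needed for \texttt{ALM}. Fix a scheme~\eqref{eq:fixed} and assume one of the following.
\begin{itemize}
\item[(S)] Bound~\eqref{eq:guarantee} holds for all Lipschitz convex-concave $L$ on $\R^{N+1}\times\R^{N+1}$, all saddle points and all $z_0$.
\item[(M)] The bound $U_N\le\|x_0-x^*\|^2/(4A)$ holds for all Lipschitz convex $f$ on $\R^{N+1}$, all minimizers and all $x_0$.
\end{itemize}
In case (S) we assume $A\ge B$, by symmetry. In case (M) all terms involving $y$, $q$ or $B$ are to be deleted.

\subsection{From a guarantee to a matrix inequality}

Take arbitrary vectors $x_0,p_1,\dots,p_N$ and $y_0,q_1,\dots,q_N$ in $\R^{N+1}$, and define $x_k,y_k$ by~\eqref{eq:fixed}. Add an index $*$ with $\xi_*=\zeta_*=0$. For each simple directed cycle $c$ of length at least two on $\{*,1,\dots,N\}$, set
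\[
C_c=\sum_{(i\to j)\in c}\ip{\xi_i}{\zeta_i-\zeta_j}.
\]
In case (S), let $\mathcal C_0$ consist of the single cycle $*\to N\to*$. In case (M), let it consist of all cycles containing the arc $N\to*$.

Suppose that every $C_c$ is nonnegative. We realize these data by the construction of~\citet[Theorem~24.8]{rock70}. Let $\phi_*=0$, and let $\phi_l$ be the maximum of $\sum_{i\to j}\ip{\xi_i}{\zeta_j-\zeta_i}$ over simple paths from $*$ to $l$. Removing a cycle from a walk does not decrease this sum, so $\phi_j\ge\phi_i+\ip{\xi_i}{\zeta_j-\zeta_i}$ for all $i,j$. Thus the convex function
\[
\Phi(\zeta)=\max_i\{\phi_i+\ip{\xi_i}{\zeta-\zeta_i}\}
\]
satisfies $\Phi(\zeta_i)=\phi_i$ and $\xi_i\in\partial\Phi(\zeta_i)$. With $\mathcal Q$ a closed ball containing $0$ and all $q_i$, put
\[
L(x,y)=\min_{q\in\mathcal Q}\{\Phi(x,q)-\ip{q}{y}\}.
\]
This function is Lipschitz and convex-concave. The subgradient inequality for $\Phi$ shows that the minimum at $z_i$ is attained at $q_i$ and that $L(x,y_i)\ge L(z_i)+\ip{p_i}{x-x_i}$. Testing $q=q_i$ gives $L(x_i,y)\le L(z_i)-\ip{q_i}{y-y_i}$. Hence $0$ is a saddle point, and the scheme run on $L$ reproduces the data. In case (S) we have $V_N=\ip{\xi_N}{\zeta_N}$, and in case (M) we have $U_N=\ip{\xi_N}{\zeta_N}-\phi_N$. In both cases the error equals $\min_{c\in\mathcal C_0}C_c$.

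Now fix $\delta>0$ and consider the vector with coordinates
\[
C_c-\mathbf 1_{\{c\in\mathcal C_0\}}\Big(\frac{\|x_0\|^2}{4A}+\frac{\|y_0\|^2}{4B}+\delta\Big).
\]
It is an affine function of the Gram matrices of $(x_0,p_1,\dots,p_N)$ and $(y_0,q_1,\dots,q_N)$. As these range over positive semidefinite pairs of total trace one, the vector ranges over a compact convex set. By the guarantee and the construction above, this set misses the nonnegative orthant. Strict separation gives weights $\lambda_c\ge0$ whose inner product with every vector of the set is negative. By compactness we may perturb the weights so that all are positive. We then normalize them so that $\sum_{c\in\mathcal C_0}\lambda_c=1$.

Let $\lambda_{ij}$ be the total weight of the cycles containing the arc $i\to j$. Define $\Lambda\in\R^{N\times N}$ by $\Lambda_{ij}=-\lambda_{ij}$ for $i\ne j$ and $\Lambda_{ii}=\sum_{j\ne i}\lambda_{ij}$, where the sum includes $j=*$. Then
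\[
\sum_c\lambda_cC_c=\sum_{i,j=1}^N\Lambda_{ij}\ip{\xi_i}{\zeta_j}.
\]
Since inflow equals outflow at each index, $\Lambda$ has row sums $a_i=\lambda_{i*}>0$ and column sums $b_j=\lambda_{*j}>0$. We have $a_N\ge1$, and in case (S) also $b_N\ge1$.

Apply the separating inequality, after homogenization, to scalar data $x_0\in\R$, $p\in\R^N$, with the second block zero:
\[
x_0\,a^\top p-p^\top\Lambda H^xp\le\Big(\frac1{4A}+\delta\Big)x_0^2+\delta\|p\|^2.
\]
Optimize over $x_0$, and treat the second block in the same way. With $A_\delta=A/(1+4A\delta)$ and $B_\delta=B/(1+4B\delta)$, we obtain for all $p,q\in\R^N$
\begin{equation}
\label{eq:matrix}
A_\delta(a^\top p)^2\le p^\top\Lambda H^xp+\delta\|p\|^2,\qquad
B_\delta(b^\top q)^2\le q^\top\Lambda^\top H^yq+\delta\|q\|^2.
\end{equation}

\subsection{Eliminating the scheme}

Let $\Lambda^{(k)}$ be the principal submatrix of $\Lambda$ on $\{k,\dots,N\}$. It has nonpositive off-diagonal entries and positive row and column sums. If a vector $v$ attains a positive maximum at $i$, then $(\Lambda^{(k)}v)_i>0$, and the same holds for the transpose. Applying this to $\pm v$ shows that $\Lambda^{(k)}$ is invertible, that its inverse is nonnegative, and that each row and column of the inverse is largest on the diagonal. Let $G^{(k)}$ be this inverse padded with zeros, and let $G^{(N+1)}=0$. Define
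\begin{equation}
\label{eq:rho}
\rho_k=1-\big(G^{(k+1)}a\big)_N,\qquad 0\le k\le N.
\end{equation}
Then $\rho_N=1$, and $\rho_0=0$ because $a=\Lambda\mathbf 1$. One may think of $\rho_k$ as the probability that the Markov chain with rates $\lambda_{ij}$, started at $N$, reaches $\{1,\dots,k\}$ before $*$.

Fix $k$, and write $G=G^{(k)}$ and $\mu=G_{Nk}/G_{kk}$. The Schur complement formula $G^{(k+1)}_{ij}=G_{ij}-G_{ik}G_{kj}/G_{kk}$ gives
\begin{equation}
\label{eq:delta}
\Delta_k=\mu\,(Ga)_k\ge0.
\end{equation}
In particular, every $\rho_k$ lies in $[0,1]$. The two key estimates are
\begin{equation}
\label{eq:key}
G_{Nk}\le1-\rho_{k-1},\qquad \mu\le\rho_k.
\end{equation}
The first follows from $G_{Nk}\le G_{NN}\le G_{NN}a_N\le(Ga)_N$. The second is an equality when $k=N$. For $k<N$, the vector $v=(G_{ik}/G_{kk})_{i>k}$ solves $\Lambda^{(k+1)}v=(\lambda_{ik})_{i>k}$. On the indices $i>k$, we therefore have
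\[
\Lambda^{(k+1)}\big(\mathbf 1-v-G^{(k+1)}a\big)=\Big(\sum_{1\le j<k}\lambda_{ij}\Big)_{i>k}\ge0.
\]
Hence $\mathbf 1-v-G^{(k+1)}a\ge0$, and the last coordinate of this vector is $\rho_k-\mu$. This proves~\eqref{eq:key}, so
\[
\kappa_k:=\mu G_{Nk}\le\rho_k(1-\rho_{k-1}).
\]

In~\eqref{eq:matrix}, take $p^\top$ to be the $k$th row of $G$. Then $(p^\top\Lambda)_j$ equals $1$ for $j=k$ and $0$ for $j>k$, while $(H^xp)_j$ equals $0$ for $j<k$ and $s_kG_{kk}$ for $j=k$. Thus $p^\top\Lambda H^xp=s_kG_{kk}$, whatever the entries of $H^x$ below the diagonal. Similarly, take $q$ to be the $k$th column of $G$, and use $b^\top q\ge G_{Nk}$. We get
\[
A_\delta(Ga)_k^2\le s_kG_{kk}+\delta NG_{kk}^2,\qquad B_\delta G_{Nk}^2\le s_kG_{kk}+\delta NG_{kk}^2.
\]
Multiplying by $\mu^2$ and using~\eqref{eq:delta} and $G_{Nk}\le1$ gives
\[
A_\delta\Delta_k^2\le s_k\kappa_k+\delta N,\qquad B_\delta\kappa_k^2\le s_k\kappa_k+\delta N.
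\]
Let $\delta\to0$ along a sequence for which all $\rho_k,\kappa_k\in[0,1]$ converge. In the limit, $A\Delta_k^2\le s_k\kappa_k$ and $\kappa_k\le\rho_k(1-\rho_{k-1})$, which gives~\eqref{eq:adm-a}. In case (S) we also have $\kappa_k\le s_k/B$, which gives~\eqref{eq:adm-b}.

\begin{theorem}
\label{thm:lower}
If a fixed-step scheme satisfies (S), then $(A,B)$ is admissible. If it satisfies (M), then $A\le A^\star$. Hence Theorem~\ref{thm:upper} is exactly optimal among fixed-step schemes, for every $N$ and every sequence of step sizes.
\end{theorem}

\begin{remark}
\label{rem:smooth}
Restricting to $C^\infty$ strongly convex-concave functions does not improve any fixed-step bound on $V_k$. Given a Lipschitz $L$ and a saddle point $z^*$, mollify $L$ and add $\frac\nu2(\|x-x^*\|^2-\|y-y^*\|^2)$. Saddle points of strongly convex-concave functions depend continuously on uniform perturbations. As the mollification is removed, the saddle point therefore tends to $z^*$ and each implicit step converges. The remaining quadratic term moves the output of a step by at most $s_k\nu\|u_k-z^*\|$, since resolvents are nonexpansive. Letting $\nu\to0$ recovers $z_k$, $F_k$ and $V_k$. The lower bounds on $V_k$ in this section and the next thus apply to the class $\mathcal F^1$ of~\citet{liu26}.
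\end{remark}

\section{A lower bound for guarantees at every iteration}
\label{sec:anytime}

In this section, we show that the improvement from $1/T_N$ to $1/W^2$ cannot hold at all iterations at once. The benchmark is Halpern's iteration, written with variable steps:
\begin{equation}
\label{eq:halpern}
u_1=z_0,\qquad u_k=z_0+\frac{T_{k-1}}{T_k}\big(z_{k-1}-s_kF_{k-1}-z_0\big).
\end{equation}
Its usual analysis~\citep{lieder21,kim21,park22} carries over. With $z_0=0$, the iteration reads $T_kz_k-T_{k-1}z_{k-1}=-s_k(T_kF_k+T_{k-1}F_{k-1})$. By~\eqref{eq:identity} and monotonicity, $T_k\ip{F_k}{z_k}+T_k^2\|F_k\|^2$ is nonincreasing, and it vanishes at $k=1$. Young's inequality then gives $V_k\le\|z_0-z^*\|^2/(4T_k)$ for all $k$.

Now consider any fixed-step scheme for minimization, with matrix $H$. Suppose that
\begin{equation}
\label{eq:any}
U_k\le\varepsilon_k\|x_0-x^*\|^2
\end{equation}
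for all Lipschitz convex functions on $\R^2$ and all minimizers. By~\eqref{eq:U}, this follows from the same bound on $V_k$. Let $S_k=\sum_{i\le k}H_{ki}$ and $\bar S_k=\max_{i\le k}S_i$, so that $\bar S_k\ge\bar S_1=s_1$. We start at $x_0=0$ and use two test functions. Write $\mathbf e_1,\mathbf e_2$ for the standard basis.

First take $f(x)=(\bar S_k-x^{(1)})_+$ and $x^*=2\bar S_k\mathbf e_1$. Then $x_i=S_i\mathbf e_1$ and $p_i=-\mathbf e_1$ for $i\le k$, and $U_k=\bar S_k$. Hence
\begin{equation}
\label{eq:any1}
4\varepsilon_k\ge1/\bar S_k.
\end{equation}

The second function penalizes a rapid increase of $\bar S_k$. Let $k\ge2$, and suppose that $b:=S_k>a:=\bar S_{k-1}$. Put
\[
\sigma=\frac{b-a}{b+a},\qquad \hat x=\Big(\frac{2ab}{a+b},\ \sigma\sqrt{ab}\Big),\qquad g=\frac{b\mathbf e_1-\hat x}{s_k}.
\]
The point $\hat x$ lies on the circle with diameter $[a\mathbf e_1,b\mathbf e_1]$, and $\|\hat x\|^2=ab$. In particular $\ip{g}{a\mathbf e_1-\hat x}=0$, $\hat x^{(1)}>a$ and $g^{(1)}>0>g^{(2)}$. Define
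\[
f(x)=\Big(\hat x^{(1)}-x^{(1)}+\ip{g}{x-\hat x}_+\Big)_+.
\]
We have $-\mathbf e_1\in\partial f(t\mathbf e_1)$ for $t\le a$. The first $k-1$ steps are therefore as before, and $u_k=(b-s_k)\mathbf e_1$. Since $g-\mathbf e_1\in\partial f(\hat x)$ and $\hat x+s_k(g-\mathbf e_1)=u_k$, the next step returns $x_k=\hat x$ and $p_k=g-\mathbf e_1$. Both $\hat x$ and $x^*=\hat x+\sqrt{ab}\,\mathbf e_2$ minimize $f$, and
\[
U_k=\frac{\sigma ab}{s_k},\qquad\|x^*\|^2=2ab(1+\sigma).
\]
Thus $4s_k\varepsilon_k\ge2\sigma/(1+\sigma)=1-a/b$. Including the trivial case $S_k\le\bar S_{k-1}$, we conclude that
\begin{equation}
\label{eq:any2}
\bar S_{k-1}/\bar S_k\ge1-4s_k\varepsilon_k\qquad(k\ge2).
\end{equation}

If $4T_k\varepsilon_k\le1$ for all $k\le N$, then~\eqref{eq:any2} gives $\bar S_k\le T_k$ by induction, and~\eqref{eq:any1} forces $4T_k\varepsilon_k=1$. If instead $4T_k\varepsilon_k\le c<1$ for all large $k$, then
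\[
\bar S_{k-1}/\bar S_k\ge1-cs_k/T_k\ge(T_{k-1}/T_k)^c
\]
for these $k$, so $\bar S_k=O(T_k^c)$. But~\eqref{eq:any1} gives $\bar S_k\ge T_k/c$, a contradiction when $T_k\to\infty$.

\begin{theorem}
\label{thm:anytime}
Let a fixed-step scheme satisfy~\eqref{eq:any}, or the same bound on $V_k$, for all Lipschitz convex functions on $\R^2$.
\begin{itemize}
\item[(i)] If $\varepsilon_k\le1/(4T_k)$ for all $k\le N$, then equality holds for all $k\le N$.
\item[(ii)] If the bound holds for every $k$ and $T_k\to\infty$, then $\limsup_{k\to\infty}T_k\varepsilon_k\ge1/4$.
\end{itemize}
The scheme~\eqref{eq:halpern} attains $\varepsilon_k=1/(4T_k)$ for $V_k$ on all convex-concave problems.
\end{theorem}

\section{A lower bound for adaptive methods}
\label{sec:adaptive}

In this section, the steps $s_k$ remain prescribed, but $u_k$ may be any deterministic function of $x_0$, $N$, a bound $R$ on $\|x_0-x^*\|$, and the earlier answers $(x_i,f(x_i))$. We use a resisting oracle~\citep{nem83} that reveals one coordinate per step, as~\citet{drori17} and~\citet{jang23} do for the objective gap. To go beyond that bound, we let each piece of the function retain a truncated part of the earlier slopes, and we choose the minimizer after the last query.

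\subsection{The hard function}

Fix $\vartheta\in(0,1)$. Starting from $\tau_1=\vartheta$ and $m_1=1$, define for $1\le k\le N$
\[
\delta_k=\frac{(1-\vartheta)\sqrt{s_k}}{W},\qquad\tau_{k+1}=\tau_k+\delta_k,\qquad m_{k+1}=m_k-3\tau_k\tau_{k+1}\delta_k.
\]
Then $\tau_{N+1}=1$ and
\begin{equation}
\label{eq:m}
m_k=1+\vartheta^3-\tau_k^3+\sum_{i<k}\delta_i^3\ge\vartheta^3.
\end{equation}
Put $c=W^2/(3(1-\vartheta)^2)$, so that $s_k=3c\delta_k^2$, and set
\[
\gamma_k=\frac{m_{k+1}}{m_k}\in(0,1),\qquad t_k=\frac1{\sqrt{c(1-\gamma_k)}},\qquad w_k=m_k\frac{1-\tau_k}{\tau_k}.
\]
Since $s_kt_k^2=m_k(1/\tau_k-1/\tau_{k+1})$, we have
\begin{equation}
\label{eq:w}
w_{k+1}=\gamma_k(w_k-s_kt_k^2),\qquad w_1>\dots>w_{N+1}=0.
\end{equation}
Let $x_0=0$ in $\R^n$, $n\ge2N$. For orthonormal vectors $\mathbf b_1,\dots,\mathbf b_N$ to be chosen, put $v_k(x)=w_k-t_k\ip{\mathbf b_k}{x}$ and $v_{N+1}=0$, and define the convex functions
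\[
\varphi_k=v_k+\sum_{i<k}(1-\gamma_i)\max\{v_i,-\vartheta w_i\},\qquad\varphi=\max_{1\le k\le N+1}\varphi_k.
\]
By~\eqref{eq:w}, $(1-\gamma_i)w_i<w_i-w_{i+1}$. Comparing $\varphi_k$ with $\varphi_{N+1}$ therefore shows that, for $k\le N$,
\begin{equation}
\label{eq:active}
\varphi_k(x)=\varphi(x)\quad\Longrightarrow\quad v_k(x)\ge-\vartheta\sum_{i=k}^N(1-\gamma_i)w_i>-\vartheta w_k.
\end{equation}

On receiving $u_k$, choose $\mathbf b_k$ orthogonal to $u_1,\dots,u_k$ and $\mathbf b_1,\dots,\mathbf b_{k-1}$. Answer with the proximal point $x_k$ of $\max_{j\le k}\varphi_j$ and the value of that function there. These depend only on $\mathbf b_1,\dots,\mathbf b_k$. Because $x_k=u_k-s_kp_k$ with $p_k$ a subgradient of this maximum, we have $0\le\ip{\mathbf b_k}{x_k}\le s_kt_k$, and $\ip{\mathbf b_j}{x_k}=0$ for all later $j$. For $k\le j\le N$, relation~\eqref{eq:w} then gives $v_j(x_k)\ge w_{j+1}/\gamma_j\ge0$, and hence
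\[
\varphi_{j+1}(x_k)-\varphi_j(x_k)=w_{j+1}-\gamma_jv_j(x_k)\le0.
\]
So $\varphi(x_k)=\max_{j\le k}\varphi_j(x_k)$ and $p_k\in\partial\varphi(x_k)$. All answers are thus correct for $\varphi$.

\subsection{Choosing the minimizer}

Let $I=\{k\le N:\varphi_k(x_N)=\varphi(x_N)\}$ and $\hat m_k=\prod_{i\in I,\,i<k}\gamma_i$, so that $\hat m_k\ge m_k$. Set
\[
x^*=\sum_{k=1}^N\frac{(1+\vartheta)w_k+\hat m_k\mathbf 1_{\{k\in I\}}}{t_k}\,\mathbf b_k .
\]
Then $v_k(x^*)=-\vartheta w_k-\hat m_k\mathbf 1_{\{k\in I\}}$. By~\eqref{eq:active}, $\varphi(x^*)=\varphi_{N+1}(x^*)=\min\varphi_{N+1}$. At each $x_j$ some piece with $k\le N$ is active, so~\eqref{eq:active} also gives $\varphi(x_j)\ge\varphi_{N+1}(x_j)>\varphi(x^*)$. For small $\nu>0$, the function
\[
f(x)=\max\{\varphi(x),\ \varphi(x^*)+\nu\|x-x^*\|\}
\]
therefore produces the same answers and has the unique minimizer $x^*$.

The vector $p_N$ is a convex combination of subgradients $g\in\partial\varphi_k(x_N)$ with $k\in I$. For each of them,
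\[
\ip{g}{x_N-x^*}=v_k(x_N)-v_k(x^*)+\sum_{i<k}\chi_i(1-\gamma_i)\big(v_i(x_N)-v_i(x^*)\big),
\]
where $\chi_i\in[0,1]$ equals $1$ if $v_i(x_N)>-\vartheta w_i$ and $0$ if $v_i(x_N)<-\vartheta w_i$. Every term is nonnegative, and $\chi_i=1$ for $i\in I$ by~\eqref{eq:active}. The right side is thus at least $\hat m_k+\sum_{i\in I,\,i<k}(1-\gamma_i)\hat m_i=1$. Hence $V_N\ge1$.

It remains to bound $\|x^*\|$ independently of $I$. Since $1/t_k^2=c(1-\gamma_k)$,
\[
\frac{\|x^*\|^2}{(1+\vartheta)^2c}\le\sum_k(1-\gamma_k)w_k^2+2\sum_kw_k(\hat m_k-\hat m_{k+1})+\sum_k\hat m_k(\hat m_k-\hat m_{k+1}).
\]
The middle sum equals $w_1-\sum_k(w_k-w_{k+1})\hat m_{k+1}$, so it can only increase when $\hat m$ is replaced by $m$. With $\gamma=\min_k\gamma_k$, the last sum is at most $\sum_k(\hat m_k^2-\hat m_{k+1}^2)/(1+\gamma)\le1/(1+\gamma)$. Substituting the parameters gives
\[
\|x^*\|^2\le R_0^2:=\frac{(1+\vartheta)^2}{(1-\vartheta)^2}\,W^2\bigg[\sum_{k=1}^Nm_k(1-\tau_k^2)\frac{\tau_{k+1}}{\tau_k}\delta_k+\frac1{3(1+\gamma)}\bigg].
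\]
We have $\delta_k\le\eta$ and $1-\gamma\le3\eta/\vartheta^3$. By~\eqref{eq:m}, the bracket converges as $\eta\to0$ to
\[
\int_\vartheta^1(1+\vartheta^3-\tau^3)(1-\tau^2)\,d\tau+\frac16,
\]
which tends to $\frac7{12}+\frac16=\frac34$ as $\vartheta\to0$. Finally, the rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$ preserves the steps, multiplies distances by $\lambda$ and multiplies $V_N$ by $\lambda^2$. Since $R_0$ does not depend on the method, we may run the construction at the scale $\lambda=R/R_0$.

\begin{theorem}
\label{thm:adaptive}
For every $\varepsilon>0$ there is $\eta_0>0$ with the following property. If the prescribed steps satisfy $\eta\le\eta_0$, then for every $n\ge2N$, every $R>0$ and every deterministic method, there is a Lipschitz convex $f:\R^n\to\R$ with a unique minimizer $x^*$ such that $\|x_0-x^*\|\le R$ and
\[
V_N\ge\Big(\frac43-\varepsilon\Big)\frac{R^2}{W^2}.
\]
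\end{theorem}

\section{Applications}
\label{sec:app}

\subsection{The augmented Lagrangian method}

Assume that~\eqref{eq:problem} has a saddle point and that the subproblems below have solutions. Given an extrapolated multiplier $u_k$, \texttt{ALM} computes
\[
x_k\in\argmin_x\Big\{L(x,u_k)+\frac{s_k}2\|Ex-h\|^2\Big\},\qquad y_k=u_k-s_kq_k,\qquad q_k=h-Ex_k.
\]
We call the extrapolation fixed-step if $u_k=y_0-\sum_{i<k}H_{ki}q_i$ with $H$ independent of the problem. The point $x_k$ minimizes $L(\cdot,y_k)$. Hence $q_k\in\partial d(y_k)$ for the convex function $d(y)=-\inf_xL(x,y)$, and
\[
L(x_k,y^*)-L(x^*,y_k)=d(y^*)-d(y_k)-\ip{q_k}{y^*-y_k}.
\]
The last-iterate primal-dual gap of \texttt{ALM} is therefore the quantity $U_k$ for $d$.

Conversely, take any finite proximal run on a Lipschitz convex function with a minimizer $y^*$. Let $d$ be that function plus the indicator of a closed ball containing $y^*$ and the iterates. The conjugate $f=d^*$ is finite, and \texttt{ALM} with $E=-I$ and $h=0$ reproduces the run, with saddle point $(0,y^*)$. Theorems~\ref{thm:upper}, \ref{thm:pi}, \ref{thm:lower} and~\ref{thm:anytime} now give the following.

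\begin{corollary}
\label{cor:alm}
Over convex programs~\eqref{eq:problem} of arbitrary dimension, the best bound proportional to $\|y_0-y^*\|^2$ that \texttt{ALM} with penalties $s_k$ and fixed-step extrapolation can guarantee is exactly
\[
L(x_N,y^*)-L(x^*,y_N)\le\frac{\|y_0-y^*\|^2}{4A^\star}.
\]
For $s_k=sk^r/(r+2)$ with $r\ge0$, the right side is at most, and is asymptotic to,
\[
\frac{\pi^2(r+2)^3}{16\,s\,N^{r+2}}\|y_0-y^*\|^2.
\]
With these penalties, any fixed-step bound $\varepsilon_k\|y_0-y^*\|^2$ valid at every iteration satisfies $\limsup_kk^{r+1}\varepsilon_k\ge(r+1)(r+2)/(4s)$.
\end{corollary}

\subsection{Explicit gradient methods}

A convex function $f$ has an $M$-Lipschitz gradient if and only if it is the Moreau envelope, with parameter $s=1/M$, of a closed proper convex function $\varphi$~\citep{moreau65}. The two functions have the same minimizers. Evaluating $p_k=\nabla f(u_k)$ amounts to taking the proximal step $x_k=u_k-sp_k$ on $\varphi$, and $f(u_k)=\varphi(x_k)+\frac s2\|p_k\|^2$. Moreover,
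\[
\ip{\nabla f(u_k)}{u_k-x^*}=V_k+s\|p_k\|^2.
\]
All the lower bounds for minimization therefore carry over. Theorem~\ref{thm:upper} gives $\ip{p_N}{u_N-x_0}+(A^\star-s)\|p_N\|^2\le0$, where $A^\star\ge Ns$, and Young's inequality supplies the upper bound below.

\begin{corollary}
\label{cor:explicit}
Consider convex functions with $M$-Lipschitz gradient and $\|x_0-x^*\|\le R$, in arbitrary dimension. Let $u_N$ be the output after $N-1\ge1$ gradient evaluations, and compute $A^\star$ for $s_k=1/M$. Among fixed-step methods, the optimal worst-case value of $\ip{\nabla f(u_N)}{u_N-x^*}$ lies between $R^2/(4A^\star)$ and $R^2/(4(A^\star-1/M))$, and so equals
\[
\Big(\frac{\pi^2}4+o(1)\Big)\frac{MR^2}{N^2}.
\]
Among all deterministic first-order methods it is at least $(4/3-o(1))MR^2/N^2$. A fixed-step bound $\varepsilon_kR^2$ valid at every $u_k$ satisfies $\limsup_kk\varepsilon_k\ge M/4$.
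\end{corollary}

The gradients in this corollary are cocoercive. Its last statement therefore explains why the explicit scheme of~\citet{liu26} stops at $r=0$: no explicit fixed-step discretization can have a larger worst-case exponent for their potential at every iterate.

\section{Conclusion and further directions}
\label{sec:conclusion}

Replacing the objective gap by the variational gap has a cost even in convex minimization. For fixed-step schemes with a prescribed horizon, the cost is a factor that tends to $\pi^2/4$ as $\eta\to0$. If such a scheme must control the variational gap at every iteration, minimization is asymptotically as hard as the general minimax problem, with the same constant.

Two questions remain open. For adaptive deterministic methods we have only located the asymptotic constant in $[4/3,\pi^2/4]$, and we do not claim that either endpoint is the true value. It would also be useful to describe the trade-off between Theorems~\ref{thm:lower} and~\ref{thm:anytime} when guarantees are required only on a prescribed subset of the iterations.

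\end{document}
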